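# A short proof of near optimality for a sequential permutation test

Claude

*Autonomous unpublished manuscript*

This report gives an elementary proof of the main theorem of Hecker, Ruczinski, Coull and Lange [1]. The theorem concerns a sequential rule for deciding whether a permutation p-value is significant. It states that the rule respects two prescribed error levels and that, as these levels tend to zero, no rule with the same guarantees needs fewer permutations on average, to first order. The proof below is self-contained and treats all p-values in $[0,1]$ by one argument. The only limit theorem it uses is the weak law of large numbers.

The problem comes from genetic association studies, where significance thresholds are as small as $5\cdot10^{-8}$ and permutations have to be sampled at random. Each sampled permutation is recorded as $1$ if its test statistic reaches the observed one, and as $0$ otherwise. This produces Bernoulli trials whose success probability is the exact p-value $\theta$.

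## Setting

For $\theta\in[0,1]$, let $\mathbf P_\theta$ be the law on $\{0,1\}^{\mathbb N}$ under which the coordinates $x_1,x_2,\ldots$ are independent Bernoulli($\theta$) variables. Put $\mathcal F_n:=\sigma(x_1,\ldots,x_n)$, $S_n:=x_1+\cdots+x_n$ and $\bar x_n:=S_n/n$, with $S_0:=0$. With $p(\theta,1):=\theta$ and $p(\theta,0):=1-\theta$, the likelihood is

$$\ell_n(\theta):=\prod_{r=1}^n p(\theta,x_r)=\theta^{S_n}(1-\theta)^{n-S_n}.$$

We regard an event $B\in\mathcal F_n$ as a subset of $\{0,1\}^n$, so that $\mathbf P_\theta[B]=\sum_B\ell_n(\theta)$. We use the conventions $0^0=1$, $0\log0=0$ and $\min\emptyset=\infty$.

Fix $0<p_1<p_2<1$. The hypotheses are

$$H_1:\ \theta\in D_1:=[0,p_1],\qquad\qquad H_2:\ \theta\in D_2:=[p_2,1].$$

In the indifference zone $(p_1,p_2)$, neither decision counts as an error. The further assumption $p_2<0.5$ of [1] will not be needed.

## Sequential testing framework: The test and its properties

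The test of [1] specializes the adaptive likelihood ratio tests studied by Pavlov [2] and Tartakovsky [3], and the proof in [1] relies on both papers. The shortest argument known to us for a result of this kind is that of Garivier and Kaufmann [4, Section 3], for a Gaussian mean and a generalized likelihood ratio test. Recent results for much more general models [5, 6] concern one-sided tests and problems with a single correct answer.

Let $(\alpha_1,\alpha_2)=(\alpha t_1,\alpha t_2)$, where $t_1,t_2>0$ are fixed, $\alpha>0$ and $\alpha_1+\alpha_2<1$. Define

$$\hat\theta_{r-1}:=\frac{S_{r-1}+\frac12}{r},\qquad \pi_n:=\prod_{r=1}^n p(\hat\theta_{r-1},x_r),$$

and

$$\tau_i:=\min\Big\{n\ge1\ \Big|\ \pi_n\big/\sup_{\theta\in D_i}\ell_n(\theta)\ge\alpha_i^{-1}\Big\},\qquad i=1,2.$$

A decision test is a pair $(N',\delta')$ consisting of a stopping time $N'$ and an $\mathcal F_{N'}$-measurable decision $\delta'\in\{1,2\}$. The test of [1] is

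$$(N,\delta):=\begin{cases}(\tau_1,2)&\text{if }\tau_1\le\tau_2,\\ (\tau_2,1)&\text{otherwise.}\end{cases}$$

It is compared with the class $K=K(\alpha,t_1,t_2)$ of decision tests satisfying $\mathbf P_\theta[\delta'=2]\le\alpha_1$ on $D_1$ and $\mathbf P_\theta[\delta'=1]\le\alpha_2$ on $D_2$. For $\theta\in[0,1]$ and $q\in(0,1)$, the Kullback-Leibler divergence is

$$\rho(\theta,q):=\theta\log\frac{\theta}{q}+(1-\theta)\log\frac{1-\theta}{1-q}.$$

**Theorem** (Hecker, Ruczinski, Coull and Lange [1])**.**

*1.) The test $(N,\delta)$ belongs to $K$, that is,*

$$\mathbf P_\theta[\delta=2]\le\alpha_1\ \text{ for }\theta\in D_1,\qquad \mathbf P_\theta[\delta=1]\le\alpha_2\ \text{ for }\theta\in D_2.$$

*2.) As $\alpha\to0$,*

$$\mathbf E_\theta[N]\le(1+o(1))\cdot\begin{cases}\dfrac{|\log\alpha_1|}{\rho(\theta,p_1)}&\text{if }\theta\in D_2,\\[3mm] \dfrac{|\log\alpha_2|}{\rho(\theta,p_2)}&\text{if }\theta\in D_1,\\[3mm] \min\left[\dfrac{|\log\alpha_1|}{\rho(\theta,p_1)},\dfrac{|\log\alpha_2|}{\rho(\theta,p_2)}\right]&\text{if }\theta\in(p_1,p_2).\end{cases}$$

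*3.) For every $\theta\in[0,1]$, as $\alpha\to0$,*

$$\mathbf E_\theta[N]\Big/\inf_{(N',\delta')\in K}\mathbf E_\theta[N']=1+o(1).$$

**Remark 1.** *Since $\rho(1,p_1)=\log\frac1{p_1}$ and $\rho(0,p_2)=\log\frac1{1-p_2}$, statement 2.) contains the bounds for $\theta=1$ and $\theta=0$ that are listed separately in [1].*

## Proof of the Theorem

The proof rests on two observations. First, the sample sizes of $N$ and of all its competitors are governed by the likelihood at the two points $p_1$ and $p_2$, where it never vanishes. Hence $\theta=0$ and $\theta=1$ need no special treatment. Second, $N$ is at most a constant times $|\log\alpha|$ on every sample path. Hence a bound in probability at a single time already controls its expectation.

As a result, we need none of the Chernoff bounds, last exit times, perturbed likelihoods and Lambert function expansions of [1], nor the lemmas imported there from [2] and [3]. We also avoid the time-uniform deviation inequality, the summation of tail probabilities and the threshold inversion lemma used in [4].

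The ingredients are classical, and the contribution here is their combination. The estimator $\hat\theta_{r-1}$ is that of Krichevsky and Trofimov [7], and Lemma 1 is a crude form of their redundancy bound. Lemma 2 compares $N$ with a test of Schwarz's type, whose bounded continuation region and sample size were studied by Schwarz [8] and Wong [9]. The interval in its proof is a confidence sequence as in Lai [10]. Gandy, Hahn and Ding [11] use such intervals to bound the run time of Monte Carlo tests deterministically. Lemma 3 combines Hoeffding's use of the minimum of two likelihoods [12] with a standard change of measure (compare [4, Lemma 3]). Statement 1.) follows by Wald's likelihood ratio argument [13]. All of these steps are proved below.

Define

$$m_n:=\min[\ell_n(p_1),\ell_n(p_2)],\qquad J(\theta):=\max[\rho(\theta,p_1),\rho(\theta,p_2)].$$

The function $J$ is continuous on $[0,1]$. It is positive, because $\rho(\theta,q)>0$ for $\theta\ne q$ and $p_1\neq p_2$. Thus $J_*:=\min_{[0,1]}J>0$. By continuity and the weak law of large numbers, for every $\theta\in[0,1]$,

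$$J(\bar x_n)\to J(\theta)\quad\text{in }\mathbf P_\theta\text{-probability as }n\to\infty.\tag{0.1}$$

The likelihood $\ell_n$ is unimodal: it increases on $[0,\bar x_n]$ and decreases on $[\bar x_n,1]$. The definition of $\rho$ gives $\ell_n(p_i)=\ell_n(\bar x_n)e^{-n\rho(\bar x_n,p_i)}$. Taking the minimum over $i=1,2$, we obtain

$$\max_{\theta\in[0,1]}\ell_n(\theta)=m_n\,e^{nJ(\bar x_n)}.\tag{0.2}$$

**Lemma 1.** *For all $n\geq1$ and $\theta\in[0,1]$, we have $\ell_n(\theta)\le(n+1)^2\pi_n$.*

*Proof.* Write $s=S_n$. If $x_r$ is the $j$-th one or the $j$-th zero of the sequence, then $p(\hat\theta_{r-1},x_r)=(j-\frac12)/r$. Therefore

$$\binom ns\pi_n=\prod_{j=1}^{s}\frac{j-\frac12}{j}\ \prod_{j=1}^{n-s}\frac{j-\frac12}{j}\ \ge\ \frac1{s+1}\cdot\frac1{n-s+1}\ \ge\ \frac1{(n+1)^2},$$

where we used $(j-\frac12)/j\ge j/(j+1)$ and telescoped. On the other hand, $\binom ns\ell_n(\theta)$ is a binomial probability, so it is at most $1$. □

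**Lemma 2.** *Let $\alpha_*:=\min[\alpha_1,\alpha_2]$ and $n\ge1$. On the event $\{N>n\}$,*

$$nJ(\bar x_n)<|\log\alpha_*|+2\log(n+1).$$

*Proof.* If $N>n$, neither stopping condition holds at time $n$. The set $\{\theta\mid\ell_n(\theta)>\alpha_*\pi_n\}$ therefore meets both $D_1$ and $D_2$. By unimodality it is an interval, so it contains $p_1$ and $p_2$. This means that $m_n>\alpha_*\pi_n$. Now (0.2) and Lemma 1 give $e^{nJ(\bar x_n)}<(n+1)^2/\alpha_*$. □

**Lemma 3.** *For all $(N',\delta')\in K$, $\theta\in[0,1]$, $n\ge1$ and $b>0$,*

$$\mathbf P_\theta[N'\le n]\le\mathbf P_\theta[J(\bar x_n)>b]+(\alpha_1+\alpha_2)e^{nb}.$$

*Proof.* The events $B_j:=\{N'\le n,\ \delta'=j\}$, $j=1,2$, lie in $\mathcal F_n$ and partition $\{N'\le n\}$. Hence

$$\sum_{\{N'\le n\}}m_n\le\mathbf P_{p_1}[B_2]+\mathbf P_{p_2}[B_1]\le\alpha_1+\alpha_2.$$

Wherever $J(\bar x_n)\le b$, we have $\ell_n(\theta)\le e^{nb}m_n$ by (0.2). Summing gives $\mathbf P_\theta[N'\le n,\ J(\bar x_n)\le b]\le(\alpha_1+\alpha_2)e^{nb}$. □

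*Proof of the Theorem.* Write $L:=\log(1/\alpha)$, so that $|\log\alpha_i|=L+O(1)$ as $\alpha\to0$.

2.) For fixed $b>0$, put $n_b:=\lceil(L+\sqrt L)/b\rceil$. At $n=n_b$, the right-hand side in Lemma 2 is $L+O(\log L)$, which is less than $b\,n_b$ for small $\alpha$. For such $\alpha$,

$$\{N>n_b\}\subset\{J(\bar x_{n_b})<b\}.$$

We use this inclusion twice. For $b=J_*$ the event on the right is empty, so $N\le n_{J_*}=O(L)$ on every path. For $0<b<J(\theta)$ its probability tends to $0$ by (0.1), so

$$\mathbf E_\theta[N]\le n_b+n_{J_*}\mathbf P_\theta[N>n_b]=\frac Lb+o(L).$$

Since $b$ can be taken arbitrarily close to $J(\theta)$,

$$\mathbf E_\theta[N]\le\frac{L}{J(\theta)}(1+o(1)).\tag{0.3}$$

All cases of 2.) follow, because $J(\theta)\ge\rho(\theta,p_i)$ and $L/|\log\alpha_i|\to1$ for $i=1,2$.

1.) Fix any admissible $\alpha$. Since $J\ge J_*>0$, the inequality in Lemma 2 fails for large $n$, so $N$ is finite. Thus $\delta=2$ implies $\tau_1<\infty$, and $\delta=1$ implies $\tau_2<\infty$.

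Let $\mathbf Q$ be the law under which, given the past, $x_r=1$ with probability $\hat\theta_{r-1}$. Then $\mathbf Q[B]=\sum_B\pi_n$ for $B\in\mathcal F_n$. If $\theta\in D_i$, then $\ell_n(\theta)\le\alpha_i\pi_n$ on $\{\tau_i=n\}$. Both error bounds now follow from

$$\mathbf P_\theta[\tau_i<\infty]=\sum_{n\ge1}\mathbf P_\theta[\tau_i=n]\le\alpha_i\sum_{n\ge1}\mathbf Q[\tau_i=n]\le\alpha_i.$$

3.) Fix $b>J(\theta)$ and put $n:=\lfloor(L-\sqrt L)/b\rfloor$, which tends to infinity as $\alpha\to0$. Since $\mathbf E_\theta[N']\ge n\,\mathbf P_\theta[N'>n]$, Lemma 3 and (0.1) yield

$$\inf_{(N',\delta')\in K}\mathbf E_\theta[N']\ge n\Big(1-\mathbf P_\theta[J(\bar x_n)>b]-(t_1+t_2)e^{-\sqrt L}\Big)=\frac Lb+o(L).$$

Again $b$ can be taken arbitrarily close to $J(\theta)$. Together with 1.) and (0.3), this gives

$$\frac{L}{J(\theta)}(1-o(1))\le\inf_{(N',\delta')\in K}\mathbf E_\theta[N']\le\mathbf E_\theta[N]\le\frac{L}{J(\theta)}(1+o(1)),$$

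which proves 3.). □

**Remark 2.** *The estimates in [1] depend on $\theta$, but the proof above gives 2.) and 3.) uniformly in $\theta\in[0,1]$. Indeed, (0.1) holds uniformly, because $J$ is uniformly continuous and $\mathbf P_\theta[|\bar x_n-\theta|\ge\eta]\le1/(4n\eta^2)$ by Chebyshev's inequality. For $0<\epsilon<J_*$, take $b=J(\theta)-\epsilon$ in 2.) and $b=J(\theta)+\epsilon$ in 3.). These values stay in a compact subset of $(0,\infty)$, so all remainder terms are uniform in $\theta$. Finally, $J(\theta)/(J(\theta)\pm\epsilon)\to1$ uniformly as $\epsilon\to0$, since $J\ge J_*$.*
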